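\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\CGS}{\texttt{vCGS}}
\newcommand{\M}{\texttt{M}}
\newcommand{\naww}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\all}[1]{[\![#1]\!]}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\st}{\mathit{st}}
\newcommand{\code}{\mathit{code}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Model Checking Strategic Abilities under Initial Information Forks:
The Decidable Sharing Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategic Abilities under Initial Information Forks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study $ATL^*$, with subjective perfect-recall semantics, on game structures
whose agents control the visibility of their data. A \emph{sharing
architecture} lists the groups of players to which data may be shown after the
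initial state. Initial knowledge and the observations of outsiders are
unrestricted. For architectures in which every player owns a channel, and has a
private one if she does not read all those she owns, we determine exactly when
model checking is decidable. Every coalition used must be \emph{layered}, and
every coalition used in a nested position must also be \emph{laminar}. For
formulas without nested coalitions, and coalitions with $k$ layers, the problem
is $(k+1)$-EXPTIME-complete.

In the $A$-cast systems of Belardinelli, Boureanu, Dima and Malvone, the
coalition $A$ has one layer. Our results extend their theorem and also correct
it. If all coalitions within $A$ may be used and nested, model checking $A$-cast
systems is TOWER-complete for $|A|=2$ and undecidable for $|A|\geq3$.
\end{abstract}

\section{Introduction}

\subsection*{Who May Share What with Whom?}

Agents who collude usually start with secrets of their own, such as keys or
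votes. Afterwards they talk privately, and they overhear different parts of what
happens around them. To verify what they can achieve together, we need decision
procedures that tolerate both kinds of unequal knowledge.

Classical distributed synthesis deals with the second kind. From a single
initial state, synthesis is decidable exactly for the architectures without an
information fork~\cite{FS05}. Belardinelli, Boureanu, Dima and
Malvone~\cite{BBDM22} deal with the first kind. Their \emph{$A$-cast} systems
permit arbitrary initial knowledge and private messages inside a set $A$, but an
agent outside $A$ must always address the whole of $A$. This leaves open how far
the two kinds can be combined, and when strategic operators can be nested.

We answer both questions by a classification of sharing architectures.

\section{Context \& Contribution}

\textbf{Context on ATL Decidability.}
Model checking Alternating-time Temporal Logic~\cite{AHK02} is undecidable under
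imperfect information and perfect recall~\cite{DT11}. The two main remedies are
to order the agents by how much they know~\cite{PR79,PR90,KV01,BMM17,BMB18,SLii}
and to make all actions public~\cite{MW05,BLMR17,MMPSS20}. The first excludes
agents who keep secrets from each other forever. The second excludes private
messages.

\textbf{Context on $A$-cast Systems.}
Theorem~1 of~\cite{BBDM22} states that model checking is 2-EXPTIME-complete for
$A$-cast systems and \emph{$A$-formulas}, the $ATL$ formulas whose coalitions
are subsets of $A$. This cannot hold as stated. If $A$ is the set of all agents,
then every system is $A$-cast and every formula is an $A$-formula, and that
problem is undecidable, as \cite{BBDM22} itself recalls. The proof assumes that
an $A$-cast system is $B$-cast for $B\subseteq A$, whereas the agents of
$A\setminus B$ may address members of $B$ privately. We show that nesting is a
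second, independent obstacle. The bound does hold for non-nested formulas about
$A$ itself, and this is the case that we generalise.

\subsection*{Contribution}

\textbf{I. A Larger Decidable Class.}
We split a coalition into layers. Sharing inside a layer, or towards an earlier
layer, is free. Data that reaches a layer from an earlier one, or from outside,
must be shown to that whole layer and to all earlier ones. With $k$ layers and
arbitrary initial knowledge, non-nested $ATL^*$ is $(k+1)$-EXPTIME-complete
(Theorem~\ref{thm:flat}).

\textbf{II. The Exact Border, Including Nesting.}
A nested operator is evaluated over all the histories that some member of the
coalition considers possible. These are unbounded in number and need not follow
any strategy. We show that boundedly many of them suffice when the sets of
members who miss each channel form a laminar family. If a coalition is not
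layered, or a nested one is not laminar, then model checking over the
architecture is undecidable, already for $ATL$ formulas with at most two
coalition operators (Theorem~\ref{thm:main}). This converse uses the two mild
conditions of Definition~\ref{def:arch}, and an outsider who observes all the
channels.

\textbf{III. Consequences for $A$-cast Systems.}
$A$-formulas are decidable on $A$-cast systems if and only if $|A|\leq2$, and
then so is their $ATL^*$ version (Corollary~\ref{cor:acast}). This covers the
terrorist-fraud formula of~\cite{BBDM22}.

\medskip
\textbf{Structure.}
Sections~\ref{sec:back} and~\ref{sec:vis} fix the logic and the models.
Section~\ref{sec:main} contains the results and their proofs.
Section~\ref{sec:sec} applies them to collusion, and Section~\ref{sec:rel}
compares them with earlier work.

\section{Background on Strategic Logics and Synthesis}\label{sec:back}

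A \emph{concurrent game structure with imperfect information} (iCGS) $\M$ has
finite sets $Ag$ of agents, $S$ of states labelled by atoms, and
$S_0\subseteq S$ of initial states. Each agent $a$ has a finite set $Act_a$ of
actions, an equivalence $\sim_a$ on $S$, and non-empty sets
$P(s,a)\subseteq Act_a$ of enabled actions, constant on $\sim_a$-classes. A
state and an enabled joint action determine a successor.

A \emph{history} is a finite path $h=h_1\dots h_{|h|}$ with $h_1\in S_0$. We
extend $\sim_a$ pointwise to histories of equal length. A \emph{strategy} for
$a$ assigns an enabled action to each history and is constant on
$\sim_a$-classes. A \emph{coalition} is a non-empty set $B$ of agents. Put
\[
E_B(h)=\{g\mid g\text{ is a history and }g\sim_a h\text{ for some }a\in B\}.
\]
For a joint strategy $F_B$, the set $out(h,F_B)$ consists of the infinite paths
that begin with some $g\in E_B(h)$ and follow $F_B$ from the end of $g$ on.

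\begin{definition}[$ATL^*$]
State formulas $\varphi$ and path formulas $\psi$ are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\naww{B}\psi,\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid X\psi\mid\psi\,U\,\psi.
\]
State formulas are evaluated at histories, and atoms refer to the last state.
Path formulas are read as in LTL, a state formula being true at position $i$ if
it is true at the prefix of length $i$. We set $h\models\naww{B}\psi$ iff, for
some $F_B$, every path in $out(h,F_B)$ satisfies $\psi$ at position $|h|$.
\emph{Model checking} asks whether a state formula holds at every $s\in S_0$.
\end{definition}

The operators $F$, $G$ and $R$ are derived as usual, and $\all{B}\psi$ is
$\neg\naww{B}\neg\psi$. In $ATL$, each $\naww{B}$ is followed by one temporal
operator applied to state formulas. A formula is \emph{flat} if no coalition
operator occurs in the scope of another.

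This is the subjective semantics of~\cite{BBDM22}, with the standard clauses for
$U$ and $R$. Our histories begin in $S_0$, as they do in the construction given
there. We also consider the \emph{state-based reading}, in which each coalition
operator discards the past. There, $\naww{B}\psi$ is evaluated at a reachable
state $s$, and the histories start afresh from the reachable states that some
member of $B$ cannot distinguish from $s$. This reading is used only where we
name it.

We need the classical algorithm for hierarchical synthesis. Write $\exp_0(n)=n$
and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

\begin{proposition}[\cite{PR90,KV01}]\label{prop:hier}
Let $I,O_1,\dots,O_k$ be finite sets, and let $y_1,\dots,y_k$ be maps on $I$
such that $y_i(s)$ determines $y_{i+1}(s)$. Let $\mathcal N$ be a
nondeterministic B\"uchi automaton over $(\prod_iO_i)\times I$ with $n$ states.
Given maps $\sigma_i:y_i(I)^*\to O_i$ and an input $s_1s_2\ldots\in I^\omega$,
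put $\alpha_t=(\sigma_i(y_i(s_1)\dots y_i(s_t)))_{i\leq k}$. It is decidable
whether the $\sigma_i$ can be chosen so that $\mathcal N$ rejects
$(\alpha_0,s_1)(\alpha_1,s_2)\dots$ for every input. For fixed $k$, this takes
time $\exp_k(\mathrm{poly}(n+|I|+\sum_i\log|O_i|))$.
\end{proposition}

To recall where the bound comes from, run the dual of $\mathcal N$ along all
branches of an $I$-branching tree. For $i=1,\dots,k$, narrow the directions to
$y_i(I)$, remove alternation~\cite{MS95}, and project away $O_i$. Only the
removal of alternation adds states. It gives exponentially many states and
polynomially many priorities. The final emptiness test is a parity game.

\section{Agents, Visibility and Sharing Architectures}\label{sec:vis}

We use the visibility-controlling agents of~\cite{BBDM22}.

\begin{definition}[\CGS]
The finitely many atoms are partitioned into sets $V_a$, $a\in Ag$. A state
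gives a truth value to each atom $v$ and each \emph{visibility atom} $vis(v,b)$,
with $vis(v,a)$ true for $v\in V_a$. The \emph{observation} $\obs_a(s)$ is the
restriction of $s$ to the atoms $v$ for which $vis(v,a)$ is true, and
$s\sim_as'$ iff $\obs_a(s)=\obs_a(s')$.

The actions of $a$ are guarded commands. A command is enabled when its guard is
true and the atoms in the guard are visible to $a$. It assigns constants to some
atoms $v\in V_a$ and to some $vis(v,b)$ with $v\in V_a$ and $b\neq a$. Whatever
is not assigned keeps its value.
\end{definition}

A \CGS\ is presented by its commands and by a list of, or a formula for, its
initial states. We keep only the reachable states, of which there are at most
exponentially many. A state is \emph{later} if it is reachable by at least one
transition. The \emph{local state} $s|_o$ of agent $o$ consists of the values of
all $v$ and $vis(v,b)$ with $v\in V_o$. The next local state of $o$ depends only
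on $s|_o$ and on the command of $o$.

A \CGS\ is \emph{$A$-cast}~\cite{BBDM22} if every command of every $c\notin A$
assigns, for each $v\in V_c$, one common value to all the $vis(v,a)$ with
$a\in A$. We now allow other sharing policies. Fix a finite non-empty set $A$ of
\emph{players}. All other agents are \emph{outsiders}, and the symbol $*$ stands
for any of them.

\begin{definition}[Sharing architecture]\label{def:arch}
A \emph{channel} is a pair $(o,D)$ with $o\in A\cup\{*\}$ and
$\emptyset\neq D\subseteq A$. It is \emph{owned} by $o$ and \emph{read} by the
members of $D$. An \emph{architecture} is a set $\Gamma$ of channels such that
\emph{(i)} every player owns a channel, and \emph{(ii)} a player $o$ who owns a
channel that she does not read also owns $(o,\{o\})$.
\end{definition}

\begin{definition}[$\Gamma$-cast \CGS]
A \CGS\ with $Ag\supseteq A$ is \emph{$\Gamma$-cast} if the following holds.
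Whenever an atom $v$ is visible to a player $a$ in some later state, $\Gamma$
contains a channel $(o,D)$ such that $o$ owns $v$, $a\in D$, and in each later
state $v$ is visible either to all of $D$ or to none of $D$.
\end{definition}

Nothing is required of the initial states or of what outsiders see. Every
$A$-cast \CGS\ is $\Gamma_A$-cast, where
\[
\Gamma_A=\{(*,A)\}\cup\{(a,\{b\})\mid a,b\in A\}.
\]
We allow $o\notin D$ because an agent does not observe to whom her atoms are
visible. She can therefore signal by showing and hiding an atom, without keeping
a record of it. Condition (ii) lets her own such an atom. Conditions (i) and
(ii) are used only to prove undecidability.

For a channel $e=(o,D)$, let $V_e$ be the set of atoms owned by $o$ that, in
each later state, are visible to all of $D$ or to none of it. Let $\sig_e(s)$ be
the restriction of $s$ to the atoms of $V_e$ that are visible to $D$. In a
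$\Gamma$-cast \CGS, for each later state $s$ and each player $a$,
\begin{equation}\label{eq:sig}
\sig_e(s)=\obs_a(s)|_{V_e}\ \text{ if $a$ reads $e$},\qquad
\obs_a(s)=\bigcup\{\sig_e(s)\mid a\text{ reads }e\}.
\end{equation}

\section{\CGS\ with Layered Broadcast}\label{sec:main}

Fix an architecture $\Gamma$ and a coalition $B\subseteq A$.

\begin{definition}[Layered and laminar coalitions]
$B$ is \emph{$k$-layered} if there is a rank function $\ell:B\to\{1,\dots,k\}$,
extended by $\ell(o)=0$ for all $o\notin B$, such that:
\begin{description}
\item[\rm(Lay)] if $(o,D)\in\Gamma$, $b\in D\cap B$ and $\ell(o)<\ell(b)$, then
$D$ contains every $a\in B$ with $\ell(a)\leq\ell(b)$.
\end{description}
It is \emph{layered} if it is $k$-layered for some $k$. The \emph{blind set} of
$e=(o,D)$ is $N(e)=B\setminus D$. The coalition $B$ is \emph{laminar} if its
blind sets form a laminar family, that is, any two are disjoint or comparable
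under inclusion.
\end{definition}

\begin{remark}\label{rem:ex}
Singletons are always $1$-layered, and coalitions of size at most two are always
laminar. In $\Gamma_A$ the coalition $A$ is $1$-layered. If the sets $D$ form a
chain, as under hierarchical observation, then every coalition is layered and
laminar. A chain is not necessary. Suppose that outsiders broadcast, and that
each player can address everybody except one other player of her choice. Then
$A$ is $1$-layered and laminar, whatever its size.
\end{remark}

\begin{remark}\label{rem:pipe}
The pipeline with channels $(*,\{1\})$, $(1,\{1,2\})$, $(2,\{2,3\})$ and
$(3,\{3\})$ has no information fork in the sense of~\cite{FS05}. Yet
$\{1,2,3\}$ is not layered, and by Lemma~\ref{lem:undec} two initial states
already make model checking undecidable. So initial forks cannot be added to
every fork-free architecture.
\end{remark}

\subsection{Solving One Coalition Operator}

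Let $\M$ be $\Gamma$-cast. A \emph{tracker} is a deterministic finite automaton
that reads states of $\M$. Its state after a history $h$ is written
$q(h)\in Q$. This state is labelled by propositions and records the last state
of $h$. Fix a tracker and an LTL formula $\psi$ over its propositions.

A \emph{frame} $K$ is a finite set $W$ of worlds, with equivalences $\sim_a$ for
$a\in B$, and with a tracker state $q(w)$, reached by some history, for each
world $w$. Writing $\st(w)$ for the state of $\M$ recorded in $q(w)$, we require
that $w\sim_aw'$ imply $\st(w)\sim_a\st(w')$.

A \emph{$K$-history} is a sequence $ws_1\dots s_t$ such that
$\st(w)s_1\dots s_t$ is a path. Indistinguishability and strategies are defined
on $K$-histories as before. The frame is \emph{winning} if $B$ has a joint
strategy such that, for every outcome $ws_1s_2\dots$, the run of the tracker
from $q(w)$ on $s_1s_2\dots$ satisfies $\psi$.

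We reduce this question to a hierarchical game with one coordinator per layer.
A coordinator prescribes commands for all the worlds at once, as
in~\cite{MW05,NMT13,BBDM22}. The difficulty is that the messages passed between
layers depend on the world. We let the opponent supply these messages, and
require $\psi$ only in the worlds where they are the true ones.

\begin{lemma}\label{lem:frame}
If $B$ is $k$-layered, it is decidable whether a frame is winning. If $k$ is
fixed and $|W|,|Q|=O(|S|)$, this takes $(k+1)$-fold exponential time in the size
of $\Gamma$, $\psi$ and the presentation of $\M$.
\end{lemma}

\begin{proof}
Let $I$ be the set of later states. Let $y_i(s)$ be the tuple of the
$\sig_e(s)$ over the channels $e$ that are read by all $a\in B$ with
$\ell(a)\leq i$. Then $y_i$ determines $y_{i+1}$. For $a\in B$ and $s\in I$,
equation~\eqref{eq:sig} and (Lay) give:
\begin{description}
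\item[\rm(Y1)] $\obs_a(s)$ determines $y_{\ell(a)}(s)$;
\item[\rm(Y2)] $y_{\ell(a)}(s)$ determines the part of $\obs_a(s)$ that concerns
owners of rank less than $\ell(a)$.
\end{description}

\emph{The game.} At time $t\geq0$, coordinator $i$ chooses a command
$\alpha_t(w,a)\in Act_a$ for each $w\in W$ and each $a$ of rank $i$. The
opponent then chooses any $s_{t+1}\in I$, and coordinator $i$ sees
$y_i(s_{t+1})$.

For $o\in B$, put $\lambda_o(w,0)=\st(w)|_o$. Obtain $\lambda_o(w,t+1)$ by
applying the assignments of $\alpha_t(w,o)$ to $\lambda_o(w,t)$, ignoring the
guard. For $t\geq1$, the \emph{virtual observation} $\omega_a(w,t)$ consists of
what $a$ sees of $s_t|_o$ for the agents $o$ with $\ell(o)<\ell(a)$, and what
she sees of $\lambda_o(w,t)$ for those with $\ell(o)\geq\ell(a)$.

Call $w$ \emph{real up to $t$} if $\st(w)s_1\dots s_t$ is a path whose
transitions can be taken by enabled joint actions extending
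$\alpha_0(w,\cdot),\dots,\alpha_{t-1}(w,\cdot)$. In that case
$\lambda_o(w,u)=s_u|_o$ for $1\leq u\leq t$, and hence
\begin{equation}\label{eq:real}
\omega_a(w,u)=\obs_a(s_u)\qquad(1\leq u\leq t).
\end{equation}
The coordinators win if the following hold for all $w,w'\in W$, $a\in B$ and
$t\geq0$.
\begin{enumerate}
\item If $w\sim_aw'$ and $\omega_a(w,u)=\omega_a(w',u)$ for $1\leq u\leq t$,
then $\alpha_t(w,a)=\alpha_t(w',a)$.
\item If $w$ is real up to $t$, then $\alpha_t(w,a)$ is enabled at the end of
$\st(w)s_1\dots s_t$.
\item If $w$ is real forever, then the run from $q(w)$ on $s_1s_2\dots$
satisfies $\psi$.
\end{enumerate}
Condition 1 applies whether or not $w$ and $w'$ are real.

If $\ell(o)\geq i$, the commands of $o$, and so the $\lambda_o$, depend only on
the $y_i$-values of the input. Together with (Y2), this gives the following for
any strategies of the coordinators.
\begin{description}
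\item[\rm(D)] $\omega_a(w,t)$ and $\alpha_t(w,a)$ depend on the input only
through $y_{\ell(a)}(s_1),\dots,y_{\ell(a)}(s_t)$.
\end{description}

\emph{From $B$ to the coordinators.} Let $(f_a)_{a\in B}$ win the frame. View
$f_a$ as a function of the $\sim_a$-class $[w]_a$ and a sequence of
observations, and extend it arbitrarily to all such sequences. Define
\[
\alpha_t(w,a)=f_a\big([w]_a,\ \omega_a(w,1)\dots\omega_a(w,t)\big).
\]
By induction on $t$, the argument for (D) shows that coordinator $\ell(a)$ can
compute this command. Condition 1 is immediate. By~\eqref{eq:real}, a real world
follows $(f_a)_a$, which gives conditions 2 and 3.

\emph{From the coordinators to $B$.} Fix winning strategies for the
coordinators. Call $ws_1\dots s_t$ \emph{consistent} if $w$ is real up to $t$ on
the input $s_1\dots s_t$, and in that case put
$f_a(ws_1\dots s_t)=\alpha_t(w,a)$. This command is enabled by condition~2.

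Let $ws_1\dots s_t\sim_aw's_1'\dots s_t'$ both be consistent. By (Y1) the two
inputs have the same $y_{\ell(a)}$-values. So by (D), for every world, they
yield the same values of $\omega_a$ and the same commands for $a$ up to time
$t$. Applying~\eqref{eq:real} to each input gives
\[
\omega_a(w,u)=\obs_a(s_u)=\obs_a(s'_u)=\omega_a(w',u)\qquad(1\leq u\leq t).
\]
By condition 1, $f_a$ agrees on the two $K$-histories. It therefore extends to a
strategy, with any enabled command on the classes that have no consistent
member. By induction, all the prefixes of an outcome are consistent. So
condition 3 shows that the frame is winning.

\emph{Complexity.} A B\"uchi automaton detects a failure of condition 1 by
guessing $w,w',a$ and storing the $\lambda_o$ of both worlds. For conditions 2
and 3, it guesses $w$ and, while $w$ is real, runs the tracker and an automaton
for $\neg\psi$. Its number of states is polynomial in $|W|$ and $|Q|$, and
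exponential in $\psi$ and the presentation of $\M$. The same bound holds for
$|I|$ and for the logarithm of the number of moves of a coordinator. Now apply
Proposition~\ref{prop:hier}.\qed
\end{proof}

\subsection{Nested Operators}

A set $H$ of histories of equal length is a frame, with the relations $\sim_a$
and the tracker states $q(g)$. A \emph{morphism} of frames is a map that
preserves $q$ and each $\sim_a$. If $\rho:K\to K'$ is a morphism and $K'$ is
winning, then so is $K$: play from $w$ as from $\rho(w)$.

The next lemma bounds the part of $E_B(h)$ that matters, independently of the
length of $h$.

\begin{lemma}\label{lem:small}
Let $B$ be laminar. From $\M$ and the tracker one can compute a number $n_0$
such that, for every history $h$, the frame $E_B(h)$ is winning iff all its
subsets with at most $n_0$ elements are winning.
\end{lemma}

\begin{proof}
It suffices to find a morphism from $E_B(h)$ to itself whose image has at most
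$n_0$ elements.

Say that two histories \emph{differ on} a channel $e$ if their values of
$\sig_e$ differ at some position after the first. Write $g\equiv_ag'$ if they
differ on no channel read by $a$. By~\eqref{eq:sig}, $g\sim_ag'$ iff
$g\equiv_ag'$ and $g_1\sim_ag'_1$. For $g\in E_B(h)$, the set
$Z(g)=\{a\in B\mid g\equiv_ah\}$ is non-empty. Let $\approx_a$ be the
restriction of $\equiv_a$ to $\{g\in E_B(h)\mid a\notin Z(g)\}$.

\emph{Step 1: the classes of the relations $\approx_a$ form a laminar family.}
Suppose that $C$ is a $\approx_a$-class and $C'$ is a $\approx_b$-class, with
$g\in C\cap C'$, $g'\in C\setminus C'$ and $g''\in C'\setminus C$. Choose
$c\in Z(g)$ and $c'\in Z(g')$.

As $a\notin Z(g)$, the histories $g$ and $h$ differ on a channel $e$ read by
$a$. So do $g'$ and $h$, because $g'\equiv_ag$. Hence $c,c'\in N(e)$ and
$a\notin N(e)$.

As $g'\notin C'$, the histories $g$ and $g'$ differ on a channel $f$ read by
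$b$, and then $a\in N(f)$. One of $g,g'$ differs from $h$ on $f$, so $N(f)$
contains $c$ or $c'$. Thus $N(f)$ meets $N(e)$ and is not contained in it. By
laminarity $N(e)\subseteq N(f)$. So $N(f)$ contains $a$ and $c$, but not $b$.

The same argument for $g''$ gives a blind set that contains $b$ and $c$, but not
$a$. These two blind sets contradict laminarity.

\emph{Step 2: laminar structures can be folded.}
Consider a finite set with $\kappa$ colours and $m$ partial equivalence
relations whose classes form a laminar family. We claim that it has a self-map
that preserves colours and relations and has an image of size at most
$\nu(m,\kappa)$, for a computable function $\nu$.

For $m=0$, keep one point of each colour. For $m>0$, partition the set into its
maximal classes and the remaining single points. No relation links two different
parts. On a maximal class one of the relations is total, so every self-map of
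that class preserves it. By the induction hypothesis for the other relations,
each part maps into at most $\nu(m-1,\kappa)$ of its own points. Among the
resulting substructures keep one of each isomorphism type, and map the others
onto it. The number of types is at most exponential in a polynomial of $m$,
$\kappa$ and $\nu(m-1,\kappa)$. This proves the claim.

\emph{Step 3.} Colour $g\in E_B(h)$ by $(g_1,q(g),Z(g))$, and let $\rho$ be the
map given by Step~2 for the relations $\approx_a$. Suppose that $g\sim_ag'$.
Either $g\approx_ag'$, or $a$ lies in both $Z(g)$ and $Z(g')$. In both cases
$\rho(g)\equiv_a\rho(g')$. First states are preserved, so
$\rho(g)\sim_a\rho(g')$. Hence $\rho$ is a morphism, and we can take
$n_0=\nu(|B|,|S|\cdot|Q|\cdot2^{|B|})$.\qed
\end{proof}

\begin{lemma}\label{lem:reg}
If all the coalitions of a state formula $\varphi$ are layered and laminar, then
$\{h\mid h\models\varphi\}$ is effectively regular.
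\end{lemma}

\begin{proof}
We use induction on $\varphi$. Only the case $\varphi=\naww{B}\psi$ needs an
argument. Take deterministic automata for the maximal state subformulas of
$\psi$. Their product, together with the last state read, is a tracker over
which $\psi$ is an LTL formula. Then $h\models\varphi$ iff the frame $E_B(h)$ is
winning. Indeed, a strategy on the extensions of $E_B(h)$ extends, class by
class, to all histories.

A nondeterministic automaton reads $h$ and guesses histories
$g^1,\dots,g^{n_0}$ of the same length, possibly with repetitions. It stores
each $q(g^j)$, and records which of the relations $g^j\sim_ag^{j'}$ and
$g^j\sim_ah$ hold. It accepts if all the $g^j$ lie in $E_B(h)$ and the stored
frame on $\{1,\dots,n_0\}$ is not winning. Lemma~\ref{lem:frame} computes these
accepting states. The stored frame has morphisms to and from
$\{g^1,\dots,g^{n_0}\}$. So by Lemma~\ref{lem:small}, a history $h$ is accepted
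iff $h\not\models\varphi$. It remains to complement within the regular set of
histories.\qed
\end{proof}

\subsection{Both Conditions Are Necessary}

A \emph{route} is a sequence of channels $e_1,\dots,e_r$ such that the owner of
$e_1$ is not in $B$, and the owner of each $e_{j+1}$ is a member of $B$ who
reads $e_j$. It \emph{reaches} the readers of $e_r$. It \emph{avoids} the
players who read none of its channels.

\begin{lemma}\label{lem:obstr}
If $B$ is not layered, then $\Gamma$ contains one of the following.
\begin{itemize}
\item A \emph{fork}: players $a,b\in B$, a route that reaches $a$ and avoids
$b$, and a route that reaches $b$ and avoids $a$.
\item A \emph{switch}: players $a,o,c\in B$, possibly with $a=o$, a route that
reaches $a$ and $o$ and avoids $c$, and a channel $(o,D)$ with $c\in D$ and
$a\notin D$.
\end{itemize}
\end{lemma}

\begin{proof}
Say that $(o,D)$ \emph{enters} $R\subseteq B$ if $o\notin R$ and
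$D\cap R\neq\emptyset$. Put $R_1=B$. Let $L_i$ be the set of members of $R_i$
who read every channel that enters $R_i$, and put $R_{i+1}=R_i\setminus L_i$.

We claim that if $e$ enters $R_i$ and $c\in R_i$ does not read $e$, then $e$
ends a route that avoids $c$. This is clear if the owner of $e$ is not in $B$.
Otherwise the owner lies in some $L_j$ with $j<i$. Since
$c\in R_j\setminus L_j$, some channel $e'$ that enters $R_j$ is not read by $c$.
The owner of $e$ reads $e'$, and the claim follows by induction on $i$.

Suppose that $L_i=\emptyset\neq R_i$ for some $i$. The sets $D\cap R_i$ of the
channels that enter $R_i$ are non-empty and have no common element. So two of
them are incomparable, and the claim gives a fork.

Otherwise the sets $L_i$ partition $B$. Give rank $i$ to the members of $L_i$.
As (Lay) fails, there are a channel $(o,D)$ and players $c\in D\cap B$ and
$a\in B\setminus D$ with $\ell(o)<\ell(c)$ and $\ell(a)\leq\ell(c)$. Choose them
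with $\ell(c)$ minimal. The channel enters $R_i$ whenever
$\ell(o)<i\leq\ell(c)$, so $D$ contains all these $L_i$. Hence
$1\leq\ell(a)\leq\ell(o)$, and $o\in B$.

Put $j=\ell(o)$. Some channel $e'$ that enters $R_j$ is not read by $c$. It is
read by $o$, and its owner has rank less than $j$. By minimality it is also read
by $a$. The claim, applied to $e'$, gives a switch.\qed
\end{proof}

\begin{lemma}\label{lem:undec}
Model checking $\Gamma$-cast \CGS\ with at most two initial states is
undecidable for the following formulas, where $\chi$ is propositional:
\begin{enumerate}
\item $\naww{B}G\,\chi$, if $B$ is not layered;
\item $\naww{B}G\,\naww{B}X\,\chi$, if $B$ is not laminar.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a finite set of tiles with horizontal and vertical matching relations.
By~\cite{Ber66} and K\"onig's lemma, it is undecidable whether it tiles the
$n\times n$ square for all $n\geq1$.

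For a cell $x=(i,j)$ of that square, $\code(x)$ is the word of length $n$ over
$\{0,1\}^2$ whose two tracks have a single $1$, at positions $i$ and $j$
respectively. Tiles $t_1,t_2$ \emph{fit} cells $x_1,x_2$ if they are equal when
$x_1=x_2$, and match when $x_2$ is the right or upper neighbour of $x_1$. A
finite automaton that reads the two codes in parallel can tell which case
applies. We use the following observation.
\begin{description}
\item[\rm(T)] If $f_1(x_1),f_2(x_2)$ fit $x_1,x_2$ for all cells $x_1,x_2$ of a
square, then $f_1=f_2$ and this map tiles the square.
\end{description}

\emph{Building blocks.} A \emph{register} on a channel $(o,D)$ holds a letter
written by $o$, or by a fresh outsider if $o=*$. It has one atom per letter, and
initially holds a blank $\square$. One more outsider, the \emph{monitor}, reads
all the registers.

If $o\in D$ or $o=*$, the atoms are always visible to $D$ and to the monitor,
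and only the atom of the current letter is true. Otherwise all the atoms are
constantly true, and only the atom of the current letter is shown to $D$ and to
the monitor. Definition~\ref{def:arch}(ii) permits this. In both cases the
members of $D$ can test the letter in their guards, and the observations of the
other players do not depend on it.

By Definition~\ref{def:arch}, each player owns a channel that she reads. We put
her \emph{answer register}, if she needs one, on such a channel. The monitor
runs a deterministic finite automaton on the contents of the registers, and
keeps its state in atoms hidden from all players. An agent with several duties
has a command for each combination of them. An agent with no duty has only the
empty command.

\emph{Fork.} Put a separate register on each channel of each of the two routes,
with letters in $\Sigma=\{0,1\}^2\cup\{\square,\#,\$\}$. On each route, the
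first owner writes arbitrary letters, and guards force each further owner to
copy the preceding register. Let $r$ bound the lengths of the routes. The first
owners are not in $B$. So, whatever $B$ does, the two last registers can show
any two sequences that start with $\square^r$.

Each of $a$ and $b$ writes a tile of her choice in her answer register when the
last register of her route shows $\#$, and writes $\square$ otherwise. The
monitor raises an atom $\mathit{err}$ iff these two last registers have shown
\[
\square^r\code(x_1)\#\qquad\text{and}\qquad\square^r\code(x_2)\#
\]
for cells of one square, and the answers in the next state do not fit $x_1,x_2$.

If every square can be tiled, fix one tiling of each. By answering accordingly,
the players enforce $G\neg\mathit{err}$. Conversely, fix a winning strategy and
a size $n$. For each $x_1,x_2$, let the last registers show the sequences above,
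followed by blanks. Until the simultaneous answers, the observations of $a$
depend only on $x_1$, and those of $b$ only on $x_2$. So the answers have the
form $f_1(x_1),f_2(x_2)$, and (T) applies.

\emph{Switch.} Equip the route in the same way, with letters in
$\Sigma\times\Sigma$. There are two initial states, one for each \emph{setting}
$\beta\in\{1,2\}$, and the monitor stores $\beta$. We arrange that, with a delay
of one step, $D$ sees component $\beta$ of the last register of the route, while
no player outside $D$ observes $\beta$.
\begin{itemize}
\item If $o\in D$, a register on $(o,D)$ holds $\beta$ and a letter. The
commands of $o$ keep $\beta$ and copy component $\beta$.
\item If $o\notin D$, then $o$ copies the two components into the truth values
of two separate sets of atoms. In the initial state for $\beta$, only set
$\beta$ is visible to $D$, and no command changes this.
\end{itemize}
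Both systems are $\Gamma$-cast. Player $c$ answers with a tile when she receives
$\#$. Player $a$ answers with a pair $(t_1,t_2)$ of tiles when the last register
of the route shows $(\$,\$)$. At other times they write $\square$.

If the components of that register show $\square^r\code(x_1)\#\$$ and
$\square^r\code(x_2)\#\$$ for cells of one square, the two answers are
simultaneous. In this case only, the monitor checks that $t_1,t_2$ fit $x_1,x_2$
and that $c$ has answered $t_\beta$. It raises $\mathit{err}$ if the check
fails.

Tilings again give a strategy that enforces $G\neg\mathit{err}$. Conversely, a
winning strategy must win from both initial states, as $a$ cannot distinguish
them. The answer of $a$ depends only on $(x_1,x_2)$, and that of $c$ has the
form $f_\beta(x_\beta)$. The two settings force $t_1=f_1(x_1)$ and
$t_2=f_2(x_2)$, so (T) applies. With Lemma~\ref{lem:obstr}, this proves item~1.

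\emph{Crossing blind sets.} If $B$ is not laminar, there are channels $e_1,e_2$
and players $a,b,c\in B$ such that $a$ reads only $e_1$ of the two, $b$ reads
only $e_2$, and $c$ reads neither. Take one initial state. Put a register on
each $e_i$, in which the owner writes an arbitrary letter of $\{0,1\}^2$ at
every step. At every step, $a$ and $b$ also write arbitrary tiles in their
answer registers.

In state number $n+2$ of a path, the monitor has read the two words held in
states $2,\dots,n+1$. Let $\chi$ say that if these words code cells, then the
current answers fit those cells. This is a Boolean combination of atoms.

Let $|h|=n+1$ with $n\geq1$. If the $n\times n$ square has a tiling, answering
according to it shows that $h\models\naww{B}X\chi$. For the converse, let
$h[x_1,x_2]$ be the history with the same past answers as $h$, and with
$\code(x_i)$ in the register on $e_i$. It is $\sim_c$-equivalent to $h$, so it
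lies in $E_B(h)$. The view of $a$ in it depends only on $x_1$, and that of $b$
only on $x_2$. By (T), a strategy that enforces $X\chi$ gives a tiling.

For $|h|=1$ the inner formula is trivially true. So
$\naww{B}G\naww{B}X\chi$ holds iff all squares can be tiled.\qed
\end{proof}

\subsection{The Classification}

\underline{$(\cC,\cD)$-formulas.}
Let $\cD\subseteq\cC$ be families of coalitions within $A$. In a
\emph{$(\cC,\cD)$-formula}, all coalitions belong to $\cC$, and those that occur
in the scope of another coalition operator belong to $\cD$.

\begin{theorem}\label{thm:main}
Fix an architecture $\Gamma$ and families $\cD\subseteq\cC$. Model checking
$\Gamma$-cast \CGS\ against $(\cC,\cD)$-formulas of $ATL^*$ is decidable if and
only if every coalition in $\cC$ is layered and every coalition in $\cD$ is
laminar. In that case the problem is in TOWER. Otherwise it is undecidable
already for $ATL$ formulas with at most two coalition operators, and systems
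with at most two initial states.
\end{theorem}

\begin{proof}
Undecidability is Lemma~\ref{lem:undec}. Suppose that both conditions hold. A
$(\cC,\cD)$-formula is a Boolean combination of atoms and of formulas
$\naww{B}\psi$, where $B$ is layered and all the coalitions in $\psi$ are
layered and laminar. Lemma~\ref{lem:reg} gives a tracker for the maximal state
subformulas of $\psi$. For each $s\in S_0$, Lemma~\ref{lem:frame} then decides
whether $E_B(s)$ is winning. Each coalition operator costs $O(|A|)$
exponentials, so the problem is in TOWER~\cite{Sch16}.\qed
\end{proof}

\begin{theorem}\label{thm:flat}
Fix $k\geq1$. Given an architecture $\Gamma$, a $\Gamma$-cast \CGS\ and a flat
$ATL^*$ formula whose coalitions are $k$-layered, model checking is
$(k+1)$-EXPTIME-complete. Under the state-based reading, the same holds without
the restriction to flat formulas.
\end{theorem}

\begin{proof}
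For the upper bound, apply Lemma~\ref{lem:frame} to the frames $E_B(s)$ with
$s\in S_0$, using the tracker that stores just the last state. Under the
state-based reading, label the states bottom-up in the same way. This takes
exponentially many calls, each on a frame contained in $S$.

For the lower bound we use nested counters, following an idea of~\cite{PR79}.
Every language in $(k+1)$-EXPTIME is accepted by an alternating machine with
binary branching, in space $\exp_k$ of a polynomial~\cite{CKS81}. Fix such a
machine and an input. Let $m$ be a large enough polynomial in the length of the
input.

The players are $1,\dots,k$. Each writes symbols from a fixed alphabet in
private atoms, and each $j<k$ also has a private atom $\mathit{ring}_j$. The
following atoms are set freely, each by its own outsider:
\begin{itemize}
\item $\mathit{start}_j$ for $0\leq j<k$, visible to the players $1,\dots,j$;
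\item a direction $d$, visible to all players;
\item $\mathit{ring}_0$ and $m$ counter bits, visible to no player.
\end{itemize}
There is one initial state. It is marked by a public atom of an outsider that is
false afterwards, so the two readings agree on flat formulas. The channels are
$(*,\{1,\dots,j\})$ and $(j,\{j\})$ for $1\leq j\leq k$, and the rank function
$\ell(j)=j$ satisfies (Lay).

Say that \emph{timer $j$ measures $T$} on a path if $\mathit{ring}_j$ holds
exactly $T$ steps after the first $\mathit{start}_j$, if there is one, and at no
other time. An LTL formula $\psi_0$ of polynomial size uses the counter bits to
say that timer $0$ measures $T_0=2^m$.

Each player $j$ has to write the successive configurations of a machine, each
preceded by $\#$ and with the state attached to the scanned cell. A halting
configuration is repeated forever. Player $k$ starts at once and runs the given
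machine. Her scanned cell also carries the choice of the next transition, which
in a universal state must be the value of $d$ that she has just seen. A player
$j<k$ starts after the first $\mathit{start}_j$. She runs a fixed deterministic
machine that counts in binary through its whole tape, and she rings when she
first writes the halting state.

An LTL formula $\psi_j$ of polynomial size states these rules on starting,
choosing and ringing, and the following.
\begin{itemize}
\item The first configuration is the initial one, padded with blanks. If $j=k$,
an accepting state eventually appears.
\item If the first $\mathit{start}_{j-1}$ falls on a $\#$ of player $j$, then
her next $\#$ falls on $\mathit{ring}_{j-1}$.
\item If she has started by the first $\mathit{start}_{j-1}$, then the three
symbols that she writes from that moment determine, by the transition rules, her
symbol just after $\mathit{ring}_{j-1}$, apart from its choice bit.
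\end{itemize}

Suppose that a joint strategy enforces $\psi_0\to\bigwedge_{j\geq1}\psi_j$.
Assume inductively that timer $j-1$ measures $T_{j-1}$ on all the outcomes that
satisfy $\psi_0$. The output of player $j$ does not depend on
$\mathit{start}_{j-1}$, which can first occur at any time. So the tests hold at
all positions, and she writes a genuine computation in blocks of length
$T_{j-1}$. For $j<k$, it follows that timer $j$ measures a fixed
$T_j\geq2^{T_{j-1}}$. Hence $T_{k-1}\geq\exp_k(m)$, and the strategy of player
$k$ gives an accepting computation tree.

Conversely, if the input is accepted, the players satisfy every $\psi_j$ under
$\psi_0$ by writing the genuine computations. So the input is accepted iff
$\naww{1,\dots,k}(\psi_0\to\bigwedge_{j\geq1}\psi_j)$ holds.\qed
\end{proof}

\begin{corollary}\label{cor:acast}
On $A$-cast \CGS, model checking is:
\begin{enumerate}
\item 2-EXPTIME-complete for flat $ATL^*$ formulas whose coalitions are $A$ or
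singletons in $A$, and for arbitrary formulas with these coalitions under the
state-based reading;
\item decidable for $A$-formulas of $ATL$ or $ATL^*$ if $|A|\leq2$, and
TOWER-complete if $|A|=2$;
\item undecidable if $|A|\geq3$, both for formulas $\naww{a,b}G\chi$ with
distinct $a,b\in A$ and for formulas $\naww{A}G\naww{A}X\chi$, where $\chi$ is
propositional.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Remark~\ref{rem:ex} and the two theorems. In the
systems used for the lower bounds, each atom of an outsider is permanently
visible to all of $A$ or to none of it. These systems become $A$-cast once every
command of an outsider restates this visibility.

For item 1, use the proof of Theorem~\ref{thm:flat} with $k=1$, and add idle
players who see the public atoms. For item 3, take distinct $a,b,c\in A$. In
$\Gamma_A$, the channels $(c,\{a\})$ and $(c,\{b\})$ prevent $\{a,b\}$ from
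being layered. The channels $(a,\{a\})$ and $(b,\{b\})$ prevent $A$ from being
laminar. So Lemma~\ref{lem:undec} applies.

For item 2, let $A=\{a,b\}$. We reduce from first-order satisfiability over
finite binary words, which is TOWER-hard under elementary
reductions~\cite{Sto74,Sch16}. Let the variables be $z_1,\dots,z_m$. At each
step, each player privately writes any letter of $\{0,1\}^{m+1}$. Track $0$
holds a word, and track $j$ marks the position of $z_j$. Let $u_a,u_b$ be the
two words that a monitor has read so far. Its hidden state, of which there are
exponentially many, records:
\begin{itemize}
\item whether $u_a$ and $u_b$ agree outside track $j$, written
$\mathit{same}_j$;
\item whether track $j$ of $u_c$ has exactly one mark, written
$\mathit{one}_j^c$;
\item whether $u_c$ satisfies the atomic formula $\theta$, written $\theta^c$.
\end{itemize}
The formula $K_c\varphi=\naww{c}(\mathit{false}\,U\,\varphi)$ holds at $h$ iff
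$\varphi$ holds at all $g\sim_ch$. Let $\bar c$ be the player other than $c$.
Extend $\theta\mapsto\theta^c$ through the Boolean connectives, and put
\[
(\exists z_j\,\theta)^c=
\neg K_c\neg\big(\mathit{same}_j\wedge\mathit{one}_j^{\bar c}
\wedge\theta^{\bar c}\big).
\]
On a $\sim_c$-class, $u_c$ is constant and $u_{\bar c}$ ranges over all the
words of the same length. By induction, $h\models\theta^c$ iff $u_c$ satisfies
$\theta$, provided that the free variables of $\theta$ are each marked once in
$u_c$. So a sentence $\theta$ is satisfiable iff $\naww{a}F\theta^a$ holds.\qed
\end{proof}

\section{Layered \CGS\ in Modelling Collusion}\label{sec:sec}

\paragraph{\textbf{One Accomplice.}}
In a terrorist fraud, a distant prover $P$ helps an attacker $\mathcal At$ to
pass a distance-bounding test once, without enabling the attacker to pass it
again. In~\cite{BBDM22}, the Hancke--Kuhn protocol is modelled as an $A$-cast
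system with $A=\{P,\mathcal At\}$, and the attack is specified by a formula of
the shape
\[
\naww{P,\mathcal At}F\big(\chi_1\to\all{\mathcal At}G\,\chi_2\big).
\]
By Corollary~\ref{cor:acast}(2), such formulas are decidable on all $A$-cast
systems for this $A$. So that application survives the correction.

\paragraph{\textbf{Several Accomplices near the Verifier.}}
An $A$-cast model cannot let the attacker hear a message of the verifier that
the prover misses. Layers remove this restriction. Let $C$ be a set of
accomplices, let $A=C\cup\{P\}$, and let the verifier be an outsider. Take these
channels:
\begin{itemize}
\item $(*,A)$ and $(*,C)$, for long-range and short-range messages;
\item $(P,\{a\})$ for $a\in A$, for the prover's memory and private leaks;
\item $(c,\{c'\})$ for $c,c'\in C$, for private talk among the accomplices;
\item $(c,A)$ for $c\in C$, for their reports to the prover.
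\end{itemize}
With rank $1$ on $C$ and rank $2$ for $P$, the coalition $A$ is $2$-layered. So
its flat properties can be checked in 3-EXPTIME. By Theorem~\ref{thm:main}, the
formula $\naww{A}F(\chi_1\to\bigwedge_{c\in C}\all{c}G\chi_2)$ is decidable too,
for any distribution of initial secrets.

\paragraph{\textbf{Where Decidability Ends.}}
Let $|C|\geq2$, and add one private report channel $(c,\{c,P\})$. The channel
$(*,C)$ forces $P$ to have a greater rank than every accomplice, so the new
channel violates (Lay). Flat properties of $A$ then become undecidable over the
architecture. A particular model, for instance one with a bounded horizon, may
of course still be checkable.

\section{Related Work and Conclusions}\label{sec:rel}

The closest work is that on \textbf{$A$-cast systems}~\cite{BBDM22}. From it we
take the model, the idea of allowing forks in the initial states, and the
observation that private messages inside a coalition are harmless once the
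initial state and the strategy are fixed. Indexing strategies by initial states
goes back to \textbf{broadcast environments}~\cite{MW05}, and also underlies the
results on public actions~\cite{BLMR17,MMPSS20}. Coordinators who issue
prescriptions come from decentralised control~\cite{NMT13}.

\textbf{Hierarchical information} gives decidability for
synthesis~\cite{PR79,PR90,KV01}, for $ATL^*$~\cite{BMM17} and for Strategy
Logic~\cite{SLii}. For synthesis, the order may change over time or, with
observable objectives, hold only recurrently~\cite{BMB18}. Recurring common
knowledge of the state is another decidable case~\cite{BM17}. In a layered
coalition, by contrast, information sets may stay incomparable forever, and the
state need never be known. We use hierarchical synthesis as a subroutine. We do
not subsume the results on changing hierarchies or on Strategy Logic.

Theorem~\ref{thm:main} is a counterpart of the \textbf{information-fork}
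criterion~\cite{FS05} for arbitrary initial knowledge and nested operators. Our
fork is essentially the one of that paper. The switch and the crossing blind
sets are the two further obstructions. Checking two separately informed players
against each other is the classical method of~\cite{PR79,PR90}, and
\cite{BM17} uses domino problems for lower bounds in such games.

The use of \textbf{homomorphic equivalence} to compress epistemic models in
games is due to~\cite{BKP11}. Step~2 of Lemma~\ref{lem:small} is a form of the
folding argument for bounded tree-depth~\cite{NO06}. Nested knowledge under
perfect recall is known to have non-elementary cost~\cite{BMM24}, and
Corollary~\ref{cor:acast}(2) shows that this cost arises within $A$-cast
systems.

As \textbf{future work}, it remains to find the exact complexity for each
individual decidable architecture and nesting depth, and to extend the
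classification to logics in which strategies persist across nested operators.

\end{document}
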